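# Identification of switching regimes under unknown symmetric noise: the thresholds 1/2 and 1/3

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study observations that switch at random between an ordinary level and an unknown number of abnormal levels, under noise that is only known to be symmetric. Brodsky and Darkhovsky assumed that the abnormal shifts have distinct moduli. We ask what this assumption determines, and find that one of its consequences is what matters: no shift is the mirror image of another.

In theorem 1 we prove that such models are identifiable whenever the share $\epsilon$ of abnormal observations is below $1/2$. The dimension is arbitrary, and the regimes may even form a continuum. In theorem 2 we prove that, for $\epsilon\le1/3$, the absence of mirror images is necessary and sufficient for the true model to have a smaller share than every other explanation of the data, whatever the noise. Theorem 3 shows that both constants are sharp. Above $1/3$ the largest possible understatement of the share has exact order $(\epsilon-1/3)^2$.

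We then give two methods which estimate the regimes and their number from $\psi$-mixing data with exponentially small error probabilities. For independent data the error exponents have the best possible order. An application to switching regressions closes the paper.

## 1. Introduction

This paper is about counting the regimes of a switching model when the noise distribution is unknown. The aim is to find out when the regimes are determined by the law of one observation, and to estimate them in that case.

We begin with earlier work. The basic model for observations in $\mathbb R^d$ is
$$
F=\sum_{j=0}^k p_j\,F_0(\,\cdot-\theta-h_j),\qquad h_0=0,\qquad \epsilon=1-p_0. \tag{1}
$$
Here $F_0$ is an unknown law symmetric about zero, $\theta$ is the ordinary level, and $h_1,\dots,h_k$ are the abnormal shifts.

For $d=1$ and two regimes, identifiability was established by Bordes, Mottelet and Vandekerkhove (2006) and by Hunter, Wang and Hettmansperger (2007). The second paper also describes the identifiable models with three regimes, but gives no explicit condition for four or more. Butucea and Vandekerkhove (2014) constructed $\sqrt N$-consistent estimates for two regimes. They noted that an extension requires identifiability conditions, which were available only for three.

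More regimes have been treated under other assumptions. Balabdaoui and Butucea (2014) take the noise density to be a Pólya frequency function. Gassiat and Rousseau (2016) allow any noise, but need a nonsingular joint law of two consecutive states, which excludes independent switching. Gassiat, Le Corff and Lehéricy (2022) need noise with independent blocks of coordinates. Delaigle and Hall (2016) keep symmetric noise, and assume that the true mixing law has the least variance among the laws with its Fourier phase.

Brodsky and Darkhovsky (2013) considered (1) with unknown $k$ and proposed to remove the regimes one at a time. With shifts measured from the ordinary level, their conditions are
$$
|h_{j+1}|-|h_j|\ge B>0\quad(0\le j<k),\qquad p_1\ge\dots\ge p_k. \tag{2}
$$
These conditions lead to three problems.

*Distinct moduli and the number of regimes*

Conditions (2) alone do not determine $k$. For $0<\lambda<1$,
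$$
\delta_0+\delta_2+\lambda\delta_4+\lambda\delta_6=(\delta_{-1}+\delta_1)*(\delta_1+\lambda\delta_5).
$$
The first factor on the right can be absorbed in the noise. So one law $F$ has representations with four and with two regimes, and both satisfy (2). In the first of them $\epsilon$ is arbitrarily close to $1/2$ from above. Is it enough that the ordinary regime has a majority?

*The smallest share of abnormal observations*

Suppose that competing explanations are not restricted at all. It is natural to prefer the one with the fewest abnormal observations. When is it the true one?

*Estimation with an unknown number of regimes*

If the regimes are determined, can they be counted with exponentially small error and estimated at the parametric rate?

We answer all three questions. The identifiability condition is explicit, has no exceptional parameter values, and does not involve $k$ or $d$.

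Several ideas are borrowed. The reduction to symmetric convolutions and estimation by minimizing asymmetry come from Hunter et al. (2007), and the Fourier form of the criterion from Butucea and Vandekerkhove (2014). If all shifts lie on a half-line, the uniqueness in theorem 1 is the classical fact that a minimum phase signal is determined by its phase (Quatieri and Oppenheim, 1981). That argument does not apply when the shifts surround the ordinary level, and we use a nonlinear contraction in total variation instead. Its first step resembles the use of the antisymmetric Patterson function by Okaya, Saito and Pepinsky (1955). Theorem 2 is an analogue, for the largest atom, of symmetrization resistance, which Kagan et al. (1999) studied for the variance and Madiman and Pollard (2026) for the entropy.

Section 2.1 treats identification, section 2.2 estimation and its optimality, and section 3 regressions. The longer proofs follow the conclusion.

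## 2. Models with multiple switchings

### 2.1. Identification

#### 2.1.1. Problem statement

For a finite signed measure $\sigma$ on $\mathbb R^d$, let $\|\sigma\|$ be its total variation norm and $\sigma_\pm$ its positive and negative parts. Put $\check\sigma(A)=\sigma(-A)$ and $\varphi_\sigma(t)=\int e^{it\cdot x}\sigma(dx)$. Integrable functions are identified with measures.

We write the model as $F=F_0*\mu$, where $\check F_0=F_0$ and the *switching law* $\mu$ is any probability measure. Its *share* is
$$\epsilon(\mu)=1-\max_z\mu\{z\}.$$
If $\epsilon=\epsilon(\mu)<1/2$, the maximum is attained at a single point $\theta=\theta(\mu)$, and
$$
\mu=(1-\epsilon)\,\delta_\theta*(\delta_0+a),\qquad a\ge0,\quad a\{0\}=0,\quad \|a\|=\frac{\epsilon}{1-\epsilon}<1 .
$$
We call $a$ the *abnormal part* of $\mu$. We call $\mu$ *mirror-free* if $a$ and $\check a$ are mutually singular. In model (1) this means that $h_i+h_j\ne0$ for all $i,j\ge1$, which follows from (2).

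Two laws $\mu,\nu$ are *confounded* if $\mu*\check\nu$ is symmetric. The name is explained by the following version of theorem 1 of Hunter et al. (2007).

**Lemma 1.** *Let $F_0*\mu=G_0*\nu$ with symmetric laws $F_0,G_0$. Suppose that $\varphi_{F_0}\neq0$ on a dense set, or that $\mu$ and $\nu$ have bounded supports. Then $\mu$ and $\nu$ are confounded. Conversely, if they are confounded, then $F_0*\mu=G_0*\nu$ for some symmetric laws $F_0,G_0$ with smooth densities.*

**Proof.** The law $F_0*\mu*\check\nu=G_0*\nu*\check\nu$ is symmetric, so $\varphi_{F_0}\operatorname{Im}(\varphi_\mu\overline{\varphi_\nu})=0$. The second factor vanishes everywhere, by continuity in the first case and by analyticity in the second. For the converse take $F_0=\nu*\check\nu*G$ and $G_0=\mu*\check\nu*G$, where $G$ is standard normal. ∎

The first alternative holds, for example, under the Cramér condition. The second imposes nothing on the noise beyond symmetry.

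#### 2.1.2. Main results

**Theorem 1.** *Let $\mu$ and $\nu$ be confounded laws with shares below $1/2$ and abnormal parts $a$ and $b$. Suppose that $\mu$ is mirror-free. Then:*

*1) $\theta(\nu)=\theta(\mu)$;*

*2) the iteration*
$$
a_0=0,\qquad a_{n+1}=(b-\check b+b*\check a_n-\check b*a_n)_+
$$
*satisfies $\|a_n-a\|\le\|b\|^n$;*

*3) if $\nu$ is also mirror-free, then $\nu=\mu$.*

*In particular, in the setting of lemma 1, two representations $F_0*\mu=G_0*\nu$ with mirror-free switching laws and shares below $1/2$ satisfy $\mu=\nu$ and $F_0=G_0$.*

The next theorem puts no restriction on the competing law.

**Theorem 2.** *1) Let $\epsilon(\mu)\le1/3$. Then $\mu$ is mirror-free if and only if every law $\nu\ne\mu$ confounded with $\mu$ has $\epsilon(\nu)>\epsilon(\mu)$.*

*2) Let $\mu$ be mirror-free with $1/3<\epsilon=\epsilon(\mu)<1/2$. Then every law $\nu$ confounded with $\mu$ satisfies*
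$$
\epsilon(\nu)\ \ge\ \epsilon-\frac{(3\epsilon-1)^2}{9\epsilon-1}\ \ge\ \epsilon-\frac{(3\epsilon-1)^2}{2}.
$$

Neither constant can be increased, even on the line and with few regimes.

**Theorem 3.** *1) For every $\eta>0$ there are two confounded laws on $\{0,1,2,3\}$, one with three atoms and one with four. Both have their unique largest atom at $0$, and their shares are different and lie in $(1/2,1/2+\eta)$.*

*2) For every $\epsilon\in(1/3,1/2)$ there is a law $\mu$ with six atoms and share $\epsilon$ which satisfies (2) and is confounded with a finitely supported law $\nu$ such that*
$$
\epsilon(\nu)\le\epsilon-\frac{(3\epsilon-1)^2}{32}.
$$

The proofs are given at the end of the paper.

**Examples.** Theorem 1 covers the shifts $1,-2,3,-4,\dots$ with arbitrary probabilities of total mass below $1/2$.

In the plane it covers any distribution of shifts, of mass below $1/2$, whose polar angles lie in
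$$(0,\pi/3)\cup(2\pi/3,\pi)\cup(4\pi/3,5\pi/3).$$
Such shifts can form a continuum and surround the ordinary level.

It also covers both three-class examples of Brodsky and Darkhovsky, in which $\epsilon=0.45$.

### 2.2. Estimation

#### 2.2.1. Description of the methods

Let $\mathcal P$ be the set of laws on the ball $|z|\le D$. Let $\mathcal M\subset\mathcal P$ consist of the laws with share at most $\bar\epsilon<1/2$ whose abnormal part $a$ satisfies
$$
|h+h'|\ge B\qquad\text{for all }h,h'\in\operatorname{supp}a. \tag{3}
$$
Condition (3) follows from (2). It implies that the law is mirror-free and that $|h|\ge B/2$ on $\operatorname{supp}a$. It does not bound the number of regimes.

Let $w(t)\propto(1+|t|^2)^{-(d+1)/2}$ be the Cauchy probability density, and let $\|\cdot\|_w$ be the norm of $L^2(w)$. The procedure is as follows.

1) From the sample $x_1,\dots,x_N$ compute the empirical characteristic function $\varphi_N$ and the criterion
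$$J_N(\nu)=\|\operatorname{Im}(\varphi_N\overline{\varphi_\nu})\|_w .$$
Its square is the convex quadratic form
$$
\frac1{2N^2}\sum_{i,j}\iint\Big(e^{-|x_i-x_j-z+z'|}-e^{-|x_i+x_j-z-z'|}\Big)\nu(dz)\,\nu(dz').
$$

2) Choose an estimate $\mu_N$ in one of two ways.

*Method 1.* Minimize $J_N$ over $\mathcal M$.

*Method 2.* Fix a threshold $C>0$ and minimize $\epsilon(\nu)$ over all $\nu\in\mathcal P$ with $J_N(\nu)\le C$. If there is no such law, put $\mu_N=\delta_0$.

Minimizers exist by weak compactness (see the proof of lemma 3), and any measurable choice may be used. Method 2 uses neither $B$ nor the mirror-free condition. For each candidate ordinary level $\theta$ it is a convex program: maximize $\nu\{\theta\}$ subject to $J_N(\nu)\le C$.

3) To count the regimes, let $p_*$ be a lower bound for their probabilities. Let $A$ be the set of points $y$ such that the closed ball of radius $B/16$ about $y$ has $\mu_N$-mass greater than $p_*/2$. Choose a maximal subset $y_0,\dots,y_{k_N}$ of $A$ with mutual distances at least $B/2$. The number $k_N$ estimates $k$.

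4) Let $U_j$ be the closed ball of radius $B/4$ about $y_j$. Estimate the probabilities and the levels by
$$
p_{N,j}=\mu_N(U_j),\qquad z_{N,j}=\frac1{p_{N,j}}\int_{U_j}z\,\mu_N(dz).
$$

#### 2.2.2. Main results

We use three assumptions.

**A1. Mixing.** Each $x_i$ has the law $F=F_0*\mu$. There are numbers $\psi(l)\to0$ such that
$$|\mathbf P(E\cap E')-\mathbf P(E)\mathbf P(E')|\le\psi(l)\,\mathbf P(E)\mathbf P(E')$$
for all $i$, all $E\in\sigma(x_1,\dots,x_i)$ and all $E'\in\sigma(x_{i+l},x_{i+l+1},\dots)$.

**A2. Noise.** The law $F_0$ is symmetric, and $\varphi_{F_0}(t)\ge1/2$ for $|t|\le t_0$. Every symmetric law satisfies this for some $t_0>0$, and the methods do not use $t_0$.

**A3. Switches.** We have $\mu\in\mathcal M$, with $\bar\epsilon<1/2$ for method 1 and $\bar\epsilon<1/3$ for method 2.

For $C>0$ let $l$ be the least positive integer with $\psi(l)\le C/2$. Put
$$
\Sigma=1+2\sum_{n\ge1}\min\{1,\psi(n)\}\le\infty,\qquad
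\alpha_N(C)=\min\Big\{2l\,e^{-\lfloor N/l\rfloor C^2/32},\ \frac{\Sigma}{NC^2}\Big\}.
$$
In the bounds below, $C$ is the threshold for method 2 and a free parameter for method 1.

Fix an even $C^\infty$ probability density $K$ supported in $|x|\le B/32$. We measure the error by
$$
\Lambda(\nu,\mu)=|\theta(\nu)-\theta(\mu)|+|\epsilon(\nu)-\epsilon(\mu)|+\|K*(\nu-\mu)\|.
$$
If $\epsilon(\nu)\ge1/2$, we put $\theta(\nu)=0$. The estimates do not depend on $K$, whose support may be arbitrarily small. So the results below also give weak convergence of $\mu_N$ to $\mu$.

**Theorem 4.** *Assume A1–A3.*

*1) For every $\delta>0$ there is $C_0>0$ such that, for all $N$ and $0<C\le C_0$,*
$$\mathbf P\{\Lambda(\mu_N,\mu)>\delta\}\le\alpha_N(C).$$

*2) Suppose in addition that one of the following holds:*

*(a) $\mu$ has at most $k+1$ support points;*

*(b) $|\varphi_{F_0}(t)|\ge\beta^{-1}(1+|t|)^{-\beta}$ for some $\beta>0$ and all $t$.*

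*Then there is $c$ such that, for all $N$ and $C>0$,*
$$\mathbf P\{\Lambda(\mu_N,\mu)>cC\}\le\alpha_N(C).$$
*For method 1 we also have $\mathbf E\Lambda(\mu_N,\mu)^2\le c^2\Sigma/N$.*

*3) For method 2, $\mathbf P\{\epsilon(\mu_N)>\epsilon(\mu)\}\le\alpha_N(C)$ for every $\mu\in\mathcal P$, whether or not A3 holds.*

*The constants depend only on $d,\bar\epsilon,B,D,K,t_0$ and, respectively, on $\delta$, $k$ or $\beta$.*

In case (a) the abnormal levels may be arbitrarily close to each other, and the methods are not told $k$. In case (b) the share and the ordinary level are estimated at the rate $N^{-1/2}$, if $\Sigma<\infty$, even for a continuum of regimes.

**Theorem 5.** *Assume A1–A3. Let $\mu=\sum_{j=0}^kp_j\delta_{z_j}$, where $p_j\ge p_*$ and $|z_i-z_j|\ge B$ for $i\ne j$. There is $c=c(d,\bar\epsilon,B,D,t_0)$ such that, for $0<C\le p_*/c$, the following holds with probability at least $1-\alpha_N(C)$: $k_N=k$ and, after relabelling,*
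$$
\max_j|p_{N,j}-p_j|\le cC,\qquad \max_j|z_{N,j}-z_j|\le cC/p_* .
$$

In particular, under (2) and with a majority of ordinary observations, method 1 counts the regimes with exponentially small error. This is the conclusion sought in theorems 4 and 7 of Brodsky and Darkhovsky (2013), and it needs no moment condition on the noise.

#### 2.2.3. The choice of the threshold $C$

The bound $\alpha_N(C)$ does not involve $F$. So no training sample is needed, only a bound on $\psi$. For independent data the choice
$$C=\sqrt{32\ln(2/\alpha)/N}$$
gives $\alpha_N(C)\le\alpha$.

By part 3 of theorem 4, the share found by method 2 is then a lower confidence bound for $\epsilon(\mu)$ of level $1-\alpha$. Rejecting homogeneity when this share is positive has type 1 error at most $\alpha$. By part 1, under A3 and for a sufficiently small fixed $C$, both errors of this test are exponentially small.

#### 2.2.4. Asymptotic optimality

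For independent data, theorems 4 and 5 give error probabilities at most $2e^{-c'N\delta^2}$ for estimating the share within $\delta$, and at most $2e^{-c'Np_*^2}$ for counting the regimes. These orders cannot be improved even if the noise is known.

**Theorem 6.** *Let the observations be independent and let $F_0$ be the standard normal law. Let $B\le D$, $p_*\le\bar\epsilon$, $\delta\le\bar\epsilon/3$ and $\gamma=e^{B^2}-1$. For any estimates $k_N$ and $\epsilon_N$,*
$$
\sup\mathbf P\{k_N\ne k\}\ge\tfrac14e^{-\gamma Np_*^2},\qquad
\sup\mathbf P\{|\epsilon_N-\epsilon|>\delta\}\ge\tfrac14e^{-9\gamma N\delta^2}.
$$
*The first supremum is over the laws of theorem 5, and the second over the laws in $\mathcal M$ with at most two support points.*

**Proof.** Compare $\delta_0$ with $(1-s)\delta_0+s\delta_h$, where $|h|=B$. For one observation, the $\chi^2$-divergence of the second model from the first is $\gamma s^2$. So the Kullback–Leibler divergence of the samples is at most $\gamma Ns^2$. The two error probabilities of any test sum to at least $\frac12\exp(-\mathrm{KL})$ (Tsybakov, 2009, lemma 2.6). Take $s=p_*$ and $s=3\delta$. ∎

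## 3. Switching regressions

Suppose that for each $x$ in a design set $\mathcal X\subset\mathbb R^d$ the response has the law
$$
F_{0,x}*\sum_{j=0}^kp_j\,\delta_{x\cdot\beta_j}.
$$
The vectors $\beta_j$ are distinct, the $p_j$ are positive, and the symmetric noise law $F_{0,x}$ may depend on $x$ in any way.

**Theorem 7.** *Suppose that $\mathcal X$ is not covered by finitely many hyperplanes through the origin. Among models with $p_0>1/2$ and $\beta_i+\beta_j\ne2\beta_0$ for all $i,j\ge1$, the laws of the response determine $k$ and the pairs $(p_j,\beta_j)$.*

**Proof.** Take two such models. Choose $x\in\mathcal X$ such that $\beta\mapsto x\cdot\beta$ is injective on the finite set formed by the vectors $\beta_j$ and $2\beta_0-\beta_j$ of both models. The two projected switching laws are mirror-free, have bounded supports and have shares below $1/2$. They coincide by lemma 1 and theorem 1. By injectivity the models coincide. ∎

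## Conclusion

The absence of mirror-image shifts makes a switching model with unknown symmetric noise identifiable for any number of regimes, as long as the share of abnormal observations is below $1/2$. Up to the share $1/3$, the same condition characterizes the models that always give the most economical explanation of their data. Both thresholds are sharp, and below them the regimes can be estimated and counted with errors of the optimal order.

The constants in theorems 4 and 5 are obtained partly by compactness and are not explicit. Method 1 is not a convex problem, and we have made no numerical study. The exact understatement of the share between $1/3$ and $1/2$ remains open: theorems 2 and 3 determine it within a factor of 16.

## Proofs of theorems

Theorems 1 and 2 rest on the following lemma.

**Lemma 2.** *Let $b\ge0$ be a measure with $r=\|b\|<1$. There is exactly one finite measure $a\ge0$ such that $a\perp\check a$ and $(\delta_0+a)*(\delta_0+\check b)$ is symmetric. It is the fixed point of the map*
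$$
T(a)=(b-\check b+b*\check a-\check b*a)_+,
$$
*and $\|T(a)-T(a')\|\le r\|a-a'\|$ for all finite $a,a'\ge0$. Moreover, with $y=\|(b-\check b)_+\|$,*
$$
(1-r)\,\|a\|\le y(1-y). \tag{4}
$$

**Proof.** Call a signed measure $u$ odd if $\check u=-u$. For such a measure, $u_-$ is the reflection of $u_+$. For real numbers we have $|s-t|=|s_+-t_+|+|s_--t_-|$. Applying this to densities gives
$$
\|u_+-v_+\|=\tfrac12\|u-v\|\qquad\text{for odd }u,v. \tag{5}
$$

The measure $u(a)=b-\check b+b*\check a-\check b*a$ is odd. Therefore
$$
\|T(a)-T(a')\|=\tfrac12\|b*(\check a-\check a')-\check b*(a-a')\|\le r\|a-a'\|.
$$
The finite nonnegative measures form a complete metric space, so $T$ has exactly one fixed point.

By uniqueness of the Jordan decomposition, $a=T(a)$ holds if and only if $a\perp\check a$ and $a-\check a=u(a)$. The last equation is the required symmetry, because
$$
(\delta_0+a)*(\delta_0+\check b)-(\delta_0+\check a)*(\delta_0+b)=a-\check a-u(a).
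$$

To prove (4), write $b=b_0+m$, where $b_0=(b-\check b)_+$ and $m=b\wedge\check b$. Then $\check m=m$, $\|m\|=r-y$ and
$$
u(b_0)=(b_0-\check b_0)+m*(\check b_0-b_0).
$$
By (5), $\|T(b_0)-b_0\|\le(r-y)y$. The contraction property gives $\|a-b_0\|\le(r-y)y/(1-r)$. Hence
$$
\|a\|\le y+\frac{(r-y)y}{1-r}=\frac{y(1-y)}{1-r}.
$$
∎

**Proof of theorem 1.**

The function $\varphi_\mu\overline{\varphi_\nu}$ is real. It is a positive constant times
$$
e^{it\cdot(\theta(\mu)-\theta(\nu))}\,(1+\varphi_a(t))\,\overline{(1+\varphi_b(t))}.
$$
Since $\|a\|,\|b\|<1$, the last two factors lie in the open right half-plane. Therefore
$$
t\cdot(\theta(\mu)-\theta(\nu))+\operatorname{Arg}(1+\varphi_a(t))-\operatorname{Arg}(1+\varphi_b(t))
$$
is a continuous function with values in $\pi\mathbb Z$. It vanishes at $t=0$, hence everywhere. The last two terms are bounded, so $\theta(\mu)=\theta(\nu)$. This proves 1).

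It follows that $(\delta_0+a)*(\delta_0+\check b)$ is symmetric. By lemma 2, $a$ is the fixed point of $T$, and $\|a_n-a\|\le\|b\|^n\|a\|$. This proves 2).

If $b\perp\check b$, then $b$ also has the two properties in lemma 2, so $b=a$. This proves 3). Finally, $\varphi_\mu$ has no zeros, so $F$ and $\mu$ determine $F_0$.

Theorem 1 is proved.

**Proof of theorem 2.**

We first note a consequence of lemma 2. If $r\le1/2$ and $b$ is not singular to $\check b$, then $y<r\le1/2$. So $y(1-y)<r(1-r)$, and (4) gives
$$
\|a\|<\|b\|. \tag{6}
$$

Let $\mu$ be mirror-free with $\epsilon(\mu)\le1/3$. Let $\nu$ be confounded with $\mu$, with $\epsilon(\nu)\le\epsilon(\mu)$. Their abnormal parts satisfy $\|b\|\le\|a\|\le1/2$. By the proof of theorem 1, $a$ is the measure which lemma 2 associates with $b$. Since (6) fails, $\nu$ is mirror-free, and so $\nu=\mu$.

Conversely, let a law with share at most $1/3$, ordinary level $\theta$ and abnormal part $b$ fail to be mirror-free. Take $a$ from lemma 2. The law $\delta_\theta*(\delta_0+a)/(1+\|a\|)$ is confounded with the given one and has a smaller share, by (6). This proves 1).

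For 2) we may assume that $\epsilon(\nu)<1/2$. Then (4) gives $(1-\|b\|)\|a\|\le1/4$, where $\|a\|=\epsilon/(1-\epsilon)$. Hence $\|b\|\ge(5\epsilon-1)/(4\epsilon)$ and
$$
\epsilon(\nu)=\frac{\|b\|}{1+\|b\|}\ge\frac{5\epsilon-1}{9\epsilon-1}=\epsilon-\frac{(3\epsilon-1)^2}{9\epsilon-1}.
$$

Theorem 2 is proved.

**Proof of theorem 3.**

We identify a measure on $\mathbb Z$ with its generating function. Inequalities between Laurent polynomials are understood coefficientwise.

1) For $0<s\le\lambda<1$ put
$$
M_s(z)=(1-sz+z^2)(1+\lambda z)=1+(\lambda-s)z+(1-s\lambda)z^2+\lambda z^3 .
$$
The coefficients are nonnegative and the constant term is strictly the largest. The product
$$
M_s(z)M_{s'}(1/z)=(z^{-1}-s+z)(z^{-1}-s'+z)(1+\lambda z)(1+\lambda/z)
$$
is invariant under $z\mapsto1/z$. So the normalized measures are confounded.

Their shares are $1-[(2-s)(1+\lambda)]^{-1}$. These exceed $1/2$, decrease strictly in $s$, and tend to $1/2$ as $s,\lambda\to1$. There are three atoms for $s=\lambda$ and four for $s<\lambda$.

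2) Put
$$\rho=\frac{\epsilon}{1-\epsilon}\in(1/2,1),\qquad \eta=\frac{2\rho-1}{48},\qquad \lambda=\rho-4\eta\in(1/2,1).$$
Define
$$
W=z^5+z^{-5},\qquad H=W(z^{-1}+z^2),\qquad M=1+\lambda z+\eta H,\qquad \mu=M/M(1).
$$
The shifts of $\mu$ are $1,-3,4,-6,7$, with weights proportional to $\lambda,\eta,\eta,\eta,\eta$. So (2) holds with $B=1$. Since $M(1)=1+\rho$, the share of $\mu$ is $\epsilon$.

Consider the symmetric Laurent polynomials
$$
S_0=W(1-\lambda z-\lambda z^{-1}),\qquad S_1=W(z+z^{-1})(H+\check H),\qquad S=1+\eta S_0+\eta^2S_1 .
$$
We have
$$
S_0(1+\lambda z)=W(1-\lambda^2-\lambda z^{-1}-\lambda^2z^2)\ge-H,\qquad S_1M\ge S_1\ge-S_0H .
$$
Therefore
$$
SM=1+\lambda z+\eta\,[H+S_0(1+\lambda z)]+\eta^2[S_0H+S_1M]\ \ge\ 1+\lambda z .
$$
Thus $\nu=SM/(S(1)M(1))$ is a probability law. It is confounded with $\mu$ because $S$ is symmetric. Further,
$$
S(1)=1-2\eta(2\lambda-1)+32\eta^2=1-2\eta(2\rho-1)+48\eta^2=1-\frac{(2\rho-1)^2}{48}.
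$$
Since $2\rho-1=(3\epsilon-1)/(1-\epsilon)$ and $1-\epsilon<2/3$,
$$
\nu\{0\}\ge\frac{1-\epsilon}{S(1)}\ge1-\epsilon+\frac{(3\epsilon-1)^2}{48(1-\epsilon)}\ge1-\epsilon+\frac{(3\epsilon-1)^2}{32}.
$$

Theorem 3 is proved.

**Proof of theorem 4.**

We need three lemmas. Call a pair $(\mu,\nu)$ *admissible* if $\mu\in\mathcal M$ and one of the following holds:

(I) $\nu\in\mathcal M$;

(II) $\bar\epsilon<1/3$, $\nu\in\mathcal P$ and $\epsilon(\nu)\le\epsilon(\mu)$.

Put $R=\nu*\check\mu-\check\nu*\mu$. The first lemma is a stable form of theorems 1 and 2.

**Lemma 3.** *There is $c_1=c_1(d,\bar\epsilon,B,D,K)$ such that $\Lambda(\nu,\mu)\le c_1\|K*R\|$ for all admissible pairs.*

**Proof.** Put $\bar\rho=\bar\epsilon/(1-\bar\epsilon)$ and $\tau=\theta(\nu)-\theta(\mu)$.

*Step 1: close ordinary levels.* Suppose that $|\tau|\le B/8$. A common translation changes neither $R$ nor $\Lambda$. So we may write
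$$\mu=p(\delta_0+a),\qquad \nu=p'(\delta_\tau+b),\qquad p,p'>1/2,\quad a,b\ge0 .$$
Let $u=K*(\delta_\tau+b-\delta_0-a)$. Then
$$
\frac{K*R}{pp'}=u-\check u+u*\check a-\check u*a,
$$
and therefore
$$
\|u-\check u\|\le4\|K*R\|+2\bar\rho\|u\|. \tag{7}
$$

The function $e=K*(\frac12\delta_\tau+\frac12\delta_{-\tau}-\delta_0)$ is even and has integral zero. By Taylor's formula, $\|e\|\le c_K|\tau|^2$. Put
$$
v=u-e=\tfrac12K*(\delta_\tau-\delta_{-\tau})+K*b-K*a .
$$
Then $v-\check v=u-\check u$.

Let $U=\{|x|<B/4\}$. The first term of $v$ is odd and vanishes outside $U$. By (3), $K*a$ vanishes on $U$ and is never positive at both $x$ and $-x$. So for $x\in U$ we have $v(x)+v(-x)\ge0$, and for $x\notin U$ at least one of $v(x),v(-x)$ is nonnegative. In both cases *$v(x)$ and $v(-x)$ are not both negative*.

In case (I), condition (3) and the bound $|\tau|\le B/8$ give the same two properties for $K*b$. So $v(x)$ and $v(-x)$ are not both positive either. Hence $|v(x)-v(-x)|=|v(x)|+|v(-x)|$, and $\|v\|=\frac12\|u-\check u\|$.

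In case (II) we still have $v_-\le(v-\check v)_-$, so $\|v_-\|\le\frac12\|u-\check u\|$. Also $\int v=\|b\|-\|a\|\le0$. Hence $\|v\|=\int v+2\|v_-\|\le\|u-\check u\|$.

Put $\kappa=1-\bar\rho$ in case (I) and $\kappa=1-2\bar\rho$ in case (II). In both cases $\kappa>0$, and (7) together with $\|u\|\le\|v\|+\|e\|$ gives
$$
\kappa\|u\|\le4\|K*R\|+c_K|\tau|^2. \tag{8}
$$

On $U$ we have $u=K(\cdot-\tau)-K+K*b$, and the first two terms are supported in $U$. Therefore
$$
\int_UK*b=\int_Uu\le\|u\|,\qquad \tau=\int_Ux\,u(x)\,dx-\int_Ux\,(K*b)(x)\,dx .
$$
This gives $|\tau|\le B\|u\|/2$. Choose $\tau_0\in(0,B/8]$ with $c_KB\tau_0\le\kappa$. For $|\tau|\le\tau_0$, inequality (8) yields $\|u\|\le8\|K*R\|/\kappa$.

Finally, $|p-p'|\le|1/p-1/p'|=|\int u|\le\|u\|$ and
$$K*(\nu-\mu)=p'u+(p'-p)\,K*(\delta_0+a).$$
Hence $\Lambda(\nu,\mu)\le(4+B/2)\|u\|$. This proves the lemma for $|\tau|\le\tau_0$.

*Step 2: distant ordinary levels.* The set $\mathcal P$ is weakly compact. If $\nu_n\to\nu$, any limit point of the largest atoms of $\nu_n$ carries at least the limiting mass. So $\epsilon$ is lower semicontinuous on $\mathcal P$, and $\theta$ is continuous on $\{\epsilon\le\bar\epsilon\}$. Condition (3) passes to weak limits and keeps the abnormal mass away from the ordinary level. So $\mathcal M$ is compact and $\epsilon$ is continuous on it.

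It follows that the admissible pairs with $|\tau|\ge\tau_0$ form a compact set. The function $\|K*R\|$ is continuous on this set.

It is also positive there. Indeed, if $K*R=0$, then the entire function $\varphi_R$ vanishes near the origin. So $R=0$, and $\tau=0$ by theorem 1. Thus $\|K*R\|$ is bounded away from zero on this set, while $\Lambda\le2D+3$. ∎

The population version of the criterion is
$$
J(\nu)=\|\operatorname{Im}(\varphi_F\overline{\varphi_\nu})\|_w=\tfrac12\|\varphi_{F_0}\varphi_R\|_w .
$$

**Lemma 4.** *Assume A2. For every $\eta>0$ there is $c_\eta$ such that $\Lambda(\nu,\mu)\le\eta+c_\eta J(\nu)$ for all admissible pairs. Under condition (a) or (b) of theorem 4, $\Lambda(\nu,\mu)\le c_2J(\nu)$.*

**Proof.** Put $\sigma=\nu-\mu$ and fix an integer $q\ge0$. Let $\|\sigma\|_{(q)}$ be the supremum of $|\int g\,d\sigma|$ over smooth functions $g$ whose derivatives of orders $0,\dots,q$ are bounded by 1 on $|y|\le D$. Let $V$ be the volume of the ball $|x|\le2D+B$, which contains the support of $K*R$.

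*Step 1: approximation by low frequencies.* Consider the functions
$$
g(y)=\int_{|t|\le t_0}e^{it\cdot y}f(t)\,dt,\qquad f\in L^2. \tag{9}
$$
Taking for $f$ the derivatives of an approximate identity, we approximate every monomial in the $C^q$ norm on $|y|\le2D$. By the Weierstrass theorem we can then approximate every smooth function.

The family $\{K(x-\cdot):|x|\le2D+B\}$ is compact in this norm. So for any $\xi>0$ we can write $K(x-\cdot)=g_x+r_x$, where $g_x$ ranges over a finite set of functions (9) and $r_x$ has $C^q$ norm at most $\xi$.

By A2 and the Cauchy–Schwarz inequality, $|\int g_x\,dR|\le c'_\xi J(\nu)$. Since $R=\sigma*\check\mu-\check\sigma*\mu$,
$$
\Big|\int r_x\,dR\Big|=\Big|\iint[r_x(y-z)-r_x(z-y)]\,\mu(dz)\,\sigma(dy)\Big|\le2\xi\|\sigma\|_{(q)}.
$$
Integrating in $x$ and using lemma 3, we obtain
$$
\Lambda(\nu,\mu)\le c_1V\big(2\xi\|\sigma\|_{(q)}+c'_\xi J(\nu)\big). \tag{10}
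$$
Since $\|\sigma\|_{(0)}\le2$, the first assertion follows.

*Step 2: condition (a).* Let $\mu$ be supported by $z_0,\dots,z_k$, with repetitions allowed. Put $q=2k+2$ and $Q(y)=\prod_j|y-z_j|^2$. This polynomial is a standard tool in moment comparison; see Wu and Yang (2020).

Take $g$ as in the definition of $\|\sigma\|_{(q)}$. For $|z|\le D$,
$$
g(y)=g(z)+\sum_{i=1}^d(y-z)_i\,g_i(y),\qquad g_i(y)=\int_0^1\partial_ig(z+s(y-z))\,ds .
$$
The derivatives of $g_i$ up to order $q-1$ are again bounded by 1 on the ball. Apply this formula $q$ times, at the points $z_0,z_0,\dots,z_k,z_k$. We get $g=P+g^*$, where $P$ is a polynomial of degree less than $q$ and $|g^*|\le d^qQ$ on the ball. The coefficients of $P$ are bounded in terms of $d,q,D$.

Since $Q=0$ on the support of $\mu$ and $\nu\ge0$,
$$
\Big|\int g\,d\sigma\Big|\le\Big|\int P\,d\sigma\Big|+d^q\int Q\,d\sigma .
$$
Convolution with $K$ preserves the leading terms of a polynomial, so it is a linear bijection of the polynomials of degree at most $q$. If $P=K*P^\sharp$, then $\int P\,d\sigma=\int P^\sharp\,(K*\sigma)\,dx$. The same applies to $Q$. Hence
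$$\|\sigma\|_{(q)}\le c_3\|K*\sigma\|\le c_3\Lambda(\nu,\mu),$$
where $c_3$ depends only on $d,k,D,K$. Taking $\xi=1/(4c_1c_3V)$ in (10) gives $\Lambda\le c_2J$.

*Step 3: condition (b).* By the Cauchy–Schwarz inequality and Plancherel's identity,
$$\|K*R\|\le V^{1/2}(2\pi)^{-d/2}\|\varphi_K\varphi_R\|_{L^2}.$$
Since $\varphi_K$ decreases faster than any power, $|\varphi_K|\le c_4|\varphi_{F_0}|\sqrt w$. So $\|K*R\|$ is at most a constant times $J(\nu)$, and lemma 3 applies. ∎

**Lemma 5.** *Assume A1 and put $\Delta_N=\|\varphi_N-\varphi_F\|_w$. Then $\mathbf E\Delta_N^2\le\Sigma/N$ and $\mathbf P\{\Delta_N>C\}\le\alpha_N(C)$.*

**Proof.** The functions $Y_j(t)=e^{it\cdot x_j}$ are unit vectors of the separable Hilbert space $L^2(w)$, with mean $\varphi_F$. Let $\mathcal F_j=\sigma(x_1,\dots,x_j)$, which is trivial for $j\le0$.

Given any event of positive probability in $\mathcal F_{j-n}$, the law of $x_j$ has a density with respect to $F$ that differs from 1 by at most $\psi(n)$. Hence
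$$
\|\mathbf E(Y_j\mid\mathcal F_{j-n})-\varphi_F\|_w\le\psi(n)\quad\text{a.s.} \tag{11}
$$
Since $\mathbf E\|Y_j-\varphi_F\|_w^2\le1$, it follows that
$$|\mathbf E\langle Y_{j-n}-\varphi_F,\ Y_j-\varphi_F\rangle|\le\min\{1,\psi(n)\}.$$
This gives $\mathbf E\Delta_N^2\le\Sigma/N$. Chebyshev's inequality then gives the second bound in $\alpha_N(C)$.

For the exponential bound we may assume $N\ge l$. Like Brodsky and Darkhovsky, we split the indices into residue classes modulo $l$. Along each class, the vectors $Y_j-\mathbf E(Y_j\mid\mathcal F_{j-l})$ are martingale differences of norm at most 2.

By theorem 3.5 of Pinelis (1994), a sum of $n$ martingale differences in a separable Hilbert space, each of norm at most $M$, has norm at least $s$ with probability at most $2\exp(-s^2/(2nM^2))$. Each class has $n\ge\lfloor N/l\rfloor$ terms. Taking $s=nC/2$, we see that all $l$ class averages have norm at most $C/2$, except with probability $2l\exp(-\lfloor N/l\rfloor C^2/32)$. In that case (11) gives $\Delta_N\le C/2+\psi(l)\le C$. ∎

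We now finish the proof. We have $J(\mu)=0$, and $|J_N(\nu)-J(\nu)|\le\Delta_N$ for every law $\nu$.

For method 1, the pair $(\mu,\mu_N)$ is admissible of type (I), and
$$
J(\mu_N)\le J_N(\mu_N)+\Delta_N\le J_N(\mu)+\Delta_N\le2\Delta_N .
$$

For method 2, on the event $\{\Delta_N\le C\}$ the true law satisfies the constraint. So $\epsilon(\mu_N)\le\epsilon(\mu)$, which with lemma 5 proves 3). Under A3 the pair is then admissible of type (II), and $J(\mu_N)\le2C$.

Parts 1) and 2) now follow from lemmas 4 and 5. For 1) take $\eta=\delta/2$ and $C_0=\delta/(4c_\eta)$. For 2) take $c=2c_2$.

Theorem 4 is proved.

**Proof of theorem 5.**

Fix $K$, depending only on $d$ and $B$. The separation of the levels bounds $k$ in terms of $d,B,D$. So by part 2 of theorem 4, with probability at least $1-\alpha_N(C)$,
$$\eta:=\|K*(\mu_N-\mu)\|\le c_5C,$$
where $c_5=c_5(d,\bar\epsilon,B,D,t_0)$. Take $c>2c_5$, so that $\eta<p_*/2$ on this event.

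For a closed set $E$, let $E^s$ be its closed $s$-neighbourhood. With $s=B/32$,
$$
\mu_N(E)\le\int_{E^s}K*\mu_N\le\int_{E^s}K*\mu+\eta\le\mu(E^{B/16})+\eta. \tag{12}
$$
The same holds with $\mu$ and $\mu_N$ interchanged. Consequently each $z_j$ belongs to $A$, and each point of $A$ is within $B/8$ of some $z_j$.

Two of the selected points cannot be within $B/8$ of the same $z_j$, since their distance is at least $B/2$. If no selected point were within $B/8$ of $z_j$, all would be at distance at least $7B/8$ from it. Then $z_j$ could be added, contrary to maximality. Hence $k_N=k$, and we may label the points so that $|y_j-z_j|\le B/8$.

The ball $U_j$ contains exactly one atom of $\mu$, and every atom is at distance at least $B/8$ from $\partial U_j$. Let $E=(\partial U_j)^{B/32}$. Then $\mu(E^{B/16})=0$, so $\mu_N(E)\le\eta$ by (12).

Let $f$ be an affine function with $|f|\le M$ on $U_j$. The function $K*(f\mathbf 1_{U_j})$ is bounded by $M$. Since $K$ is even, it equals $f\mathbf 1_{U_j}$ outside $E$. Therefore
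$$
\Big|\int_{U_j}f\,d(\mu_N-\mu)\Big|\le M\eta+2M\mu_N(E)\le3M\eta .
$$

Taking $f=1$ gives $|p_{N,j}-p_j|\le3\eta$. Taking $f(z)=e\cdot(z-z_j)$ with $|e|=1$ and $M=B/2$ gives
$$p_{N,j}\,|z_{N,j}-z_j|\le3B\eta/2.$$
Since $y_j\in A$, we have $p_{N,j}>p_*/2$. Hence $|z_{N,j}-z_j|\le3B\eta/p_*$, and $c=3c_5\max\{1,B\}$ suffices.

Theorem 5 is proved.
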